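\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathbf I}
\newcommand{\one}{\mathbf 1}
\newcommand{\KB}{\mathcal K_B}
\newcommand{\He}{\mathrm{He}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Extended rank regression in any dimension:\\ the cost of not knowing the transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extended rank likelihood fits a regression to continuous, discrete or mixed ordinal outcomes without specifying the monotone transformation that links them to a latent normal scale. We bound the information it discards in regression models of any form and dimension. For every prior distribution, design and transformation, the expected Kullback--Leibler divergence from the posterior of an oracle who knows the transformation is at most a power of $\log n$ times one plus the expected amplitude of the regression function. For bounded regression functions the worst-case loss is asymptotic to $(\log n)^2/(4\log\log n)$, and no method that is ignorant of the transformation has a smaller worst case. We also show that the observed information matrix is a graph Laplacian, whose spectral gap is bounded below whenever the means are bounded and no single outcome value dominates. As a result, rank-based estimates attain the oracle's Bayes risk in high-dimensional and nonparametric models, rank-based posteriors contract under the usual conditions, and their prediction intervals have asymptotic conditional coverage. For continuous outcomes, the ranks preserve exact nonparametric minimax constants.

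\smallskip
\noindent\textit{Keywords:} conditional coverage, high-dimensional regression, information loss, nonparametric regression, ordinal data, rank likelihood, spectral gap.
\end{abstract}

\section{Introduction}
Many regression analyses rest on a latent normal model, in which $Y_i=G(Z_i)$ for independent $Z_i\sim N(f(x_i),1)$ and a non-decreasing function $G$. Different choices of $G$ give transformed normal regression, binary and ordered probit regression, and models for censored or rounded outcomes. Because $G$ is seldom known, Pettitt (1982, 1984) and Hoff (2007) proposed using only the ordering of the latent variables that the data imply. The probability of this ordering is the extended rank likelihood (ERL).

The basic question about the ERL is how much it gives up. For linear $f$ with a fixed number of coefficients, Bickel and Ritov (1997) showed that the ranks of continuous outcomes retain the semiparametric information. Hoff and Basu (2026) proved efficiency for binary outcomes and conjectured it for all ordinal data types. Other results for finite-dimensional parameters of interest include efficiency of nonparametric maximum likelihood when extreme outcomes are censored (Li et al., 2023), and posterior consistency (Murray et al., 2013; Kowal and Wu, 2025). Much less is known for large models. In related copula problems, Nazari and Arashi (2026) leave high-dimensional efficiency open, and Feldman and Gu (2026) handle ties by assuming that the log ERL converges to a suitable contrast.

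Some loss is unavoidable when the model is flexible. To see this, suppose that $f(x_1),\ldots,f(x_n)$ are a random sample from an unknown distribution. The latent outcomes are informative about this distribution, but their ranks are uniformly distributed whatever it is. The ranks can thus be blind to infinitely many aspects of $f$. Ties add a second difficulty, since with ties the ERL is not the sampling probability of the observed ranks.

In this article we show that the example just given is the worst case, and that its cost is small. Our benchmark is an oracle who knows $G$. The information this oracle gains about $f$ can be of order $n$. For bounded $f$, all but about $(\log n)^2/(4\log\log n)$ of it is recovered by the ERL, whatever the design, the prior distribution or the pattern of ties. The number of features does not enter the bound.

In the next section we give two finite-sample properties of the ERL: it is the exact likelihood of a nearby experiment, and it is strongly log-concave. Section 3 contains the bounds on information loss and their consequences for Bayesian and frequentist estimation. Section 4 treats prediction intervals. Examples are given in Section 5 and limitations are discussed in Section 6. All proofs are collected in the appendix.

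\section{Rank-based inference for general regression models}

\subsection{The extended rank likelihood as an exact likelihood}
Let $n\ge3$ and $\mu=(f(x_1),\ldots,f(x_n))$. The model is
\[
Z\sim P_\mu=N_n(\mu,\Id),\qquad Y_i=G(Z_i),
\]
where $G:\R\to\R$ is non-decreasing. The linear model of Hoff and Basu (2026) is the case $\mu=X\beta$. The ERL is
\[
L(\mu:y)=P_\mu(Z\in S(y)),\qquad S(y)=\{z: z_i<z_j\text{ whenever }y_i<y_j\},
\]
and we write $l=\log L$. A design and a prior distribution for $f$ induce a prior distribution $\Pi$ for $\mu$. The \emph{rank posterior} is $\Pi_S(d\mu)\propto L(\mu:Y)\Pi(d\mu)$. The \emph{oracle posterior} $\Pi_G$ is the conditional distribution of $\mu$ given $Y$, computed with the true $G$.

Adding a constant to $\mu$ leaves the ERL unchanged. We therefore use the centering matrix $J=\Id-\one\one^\top/n$ and the distance $d(\mu,\mu')=\|J(\mu-\mu')\|$. We write $\KB=[-B,B]^n$ for $B>0$, $D(\cdot\|\cdot)$ for Kullback--Leibler divergence, and $I(\cdot\,;\cdot)$ for mutual information.

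Let $R$ be the ranks and $O$ the order statistics of $Z$, so that $Y_i=G(O_{R_i})$. Now draw an increasing vector $O^*$ from some distribution $Q$, independently of $(\mu,Z)$, and put $Y_i^*=G(O^*_{R_i})$. We call this the \emph{decoupled experiment}. If $P$ is the distribution of a vector without ties, with ranks $R$ and order statistics $O$, define
\[
\Delta(P,Q)=D(P^{(R,O)}\,\|\,P^R\otimes Q).
\]

\begin{lemma}\label{lem:dec}
For every $G$ and $Q$ the following hold.
\begin{enumerate}
\item For each rearrangement $y$ of $G(O^*)$, $\Pr(Y^*=y\mid\mu,O^*)=L(\mu:y)$. The distribution of $(\mu,Z)$ given $Y^*=y$ is its distribution given $Z\in S(y)$.
\item If $\mu\sim\Pi$, then $D(P^Y\|P^{Y^*})+\E\,D(\Pi_G\|\Pi_S)\le\E_\Pi\Delta(P_\mu,Q)$.
\end{enumerate}
\end{lemma}

The right side of the last inequality does not involve $G$. This is what allows all ordinal data types to be treated at once.

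\subsection{Observed information}
The score of the ERL is $\E_\mu[Z\mid Z\in S(y)]-\mu$, and its observed information matrix is
\[
-\nabla^2l(\mu:y)=\Id-V,\qquad V=\Var_\mu[Z\mid Z\in S(y)].
\]
Hoff and Basu (2026, Lemma 2) showed that this matrix is positive semidefinite. A positive lower bound requires some variation in the data.

\begin{definition}
A vector $y\in\R^n$ is \emph{$\eta$-balanced} if, for some $t$, at least $\eta n$ of its elements are at most $t$ and at least $\eta n$ exceed $t$.
\end{definition}

This holds whenever no value is shared by more than $(1-2\eta)n$ outcomes.

\begin{theorem}\label{thm:gap}
For all $y$ and $\mu$ the matrix $V$ is doubly stochastic, so $\Id-V$ is the Laplacian of a weighted graph and $0\preceq\Id-V\preceq J$. For each $B>0$ and $\eta>0$ there are $c>0$ and $n_0$ such that
\[
cJ\preceq\Id-V\preceq J
\]
for all $n\ge n_0$, all $\eta$-balanced $y\in\R^n$ and all $\mu\in\KB$.
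\end{theorem}

In the linear model this says that the observed information is at least $cX^\top JX$ wherever $X\beta\in\KB$. For any design, the ERL thus retains a fixed fraction of the complete-data information about every contrast. The statement is deterministic, and $y$ need not come from the model.

For Gumbel errors and no ties the rank likelihood has a closed form. Hajek, Oh and Xu (2014) use it to write the Hessian as a Laplacian and to bound its gap with high probability over a sample of rankings. For normal errors there is no such formula. Our proof uses positive association, together with the invariance of $S(y)$ under increasing transformations of the line.

\section{Rank-based estimation}

\subsection{Information loss}
Define the information loss of the ERL as
\[
\Lambda(\Pi,G)=\E\,D(\Pi_G\|\Pi_S),
\]
the expectation being over $\mu\sim\Pi$ and $Y$. This is the amount by which the expected logarithmic score of the rank posterior falls short of the oracle's. For strictly increasing $G$ it equals $I(\mu;Z)-I(\mu;R)$.

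\begin{theorem}\label{thm:loss}
There is an absolute constant $C$ such that, for every $n\ge3$, every distribution $\Pi$ on $\R^n$ and every non-decreasing $G$,
\[
\Lambda(\Pi,G)\le C\big(\E_\Pi\|\mu\|_\infty+\sqrt{\log n}\big)(\log n)^{5/2}.
\]
\end{theorem}

For example, the loss is $O(\log^3n)$ for every centered Gaussian process prior with bounded variance, regardless of the kernel and the design.

For bounded regression functions the worst case can be found exactly, and compared with that of any other method. Call $A$ a \emph{rule} if it maps each data vector $y$ to a distribution $A(y)$ for $\mu$. A rule may depend on $\Pi$ and use the numerical values of $y$, but may not depend on $G$. Estimating $G$, or placing a prior distribution on it, gives a rule. Let
\[
\lambda_n=\frac{(\log n)^2}{4\log\log n}.
\]

\begin{theorem}\label{thm:sharp}
Fix $B>0$. Let $\Pi$ range over all distributions on $\KB$, and $G$ over all non-decreasing functions. As $n\to\infty$,
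\[
\sup_\Pi\sup_G\Lambda(\Pi,G)\sim\lambda_n
\qquad\text{and}\qquad
\sup_\Pi\inf_A\sup_G\E\,D(\Pi_G\|A(Y))\sim\lambda_n .
\]
\end{theorem}

Thus $\lambda_n$ is the cost of not knowing the transformation, and to first order there is no further cost in reducing the data to their extended ranks.

The upper bounds rest on showing that, given $\mu$ and the ranks, the order statistics resemble those of a random sample from the normal mixture $n^{-1}\sum_iN(\mu_i,1)$, and that few such mixtures can be told apart. Han and Niles-Weed (2024) and Liang and Han (2025) make a comparison of this kind for the marginal distribution of the order statistics, whereas we need their distribution given the ranks. Counting normal mixtures by their moments is a standard device (Ghosal and van der Vaart, 2001; Wu and Yang, 2020). The lower bound reduces an arbitrary rule to a rank-based one by Ramsey's theorem, an idea used for decision trees by Moran, Snir and Manber (1985).

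\subsection{Bayes risk}
A small divergence does not by itself make two posterior means close. It does so when the rank posterior is strongly log-concave, and the curvature can come either from the prior or from Theorem \ref{thm:gap}. Subscripts $S$ and $G$ on an estimate denote its rank and oracle posterior means, and $W_2$ is the quadratic Wasserstein distance.

\begin{theorem}\label{thm:risk}
(a) Let $\mu=X\beta$ and $\beta\sim N_p(0,\tau^2\Id)$, where the rows of $X$ satisfy $\tau\|x_i\|\le b$. For every $p$ and $G$, the two posterior distributions of $\beta$ satisfy $\E W_2^2\le C(1+b)\tau^2\log^3n$, with $C$ absolute, and
\[
1\le\frac{\E\|\hat\beta_S-\beta\|^2}{\E\|\hat\beta_G-\beta\|^2}\le1+C(1+b)\frac{(p+nb^2)\log^3n}{p^2}.
\]
(b) Let $\Pi$ be any log-concave distribution on $\KB$, and suppose that $G(-B)<G(B)$. The two posterior distributions of $J\mu$ satisfy $\E W_2^2\le C_B\log^2n$, with $C_B$ depending only on $B$, and
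\[
0\le\E\,d(\hat\mu_S,\mu)^2-\E\,d(\hat\mu_G,\mu)^2\le C_B\log^2n .
\]
\end{theorem}

The estimate $\hat\beta_S$ in (a) is the one that Hoff and Basu compute by Gibbs sampling. For bounded $b$, its efficiency relative to the oracle tends to one whenever $p\gg\sqrt n\log^{3/2}n$, including when $p$ is comparable to or larger than $n$. In (b) the risks are totals over the $n$ design points, so the oracle's risk plays the role of an effective number of parameters. The relative efficiency tends to one as soon as this number grows faster than $\log^2n$.

\subsection{Frequentist risk}
We now fix the true mean $\mu_0$. The rank posterior contracts under prior mass and entropy conditions of the kind introduced by Ghosal, Ghosh and van der Vaart (2000). The prior need not be log-concave, and no smoothness of $G$ is required.

\begin{theorem}\label{thm:rate}
Let $\mu_0\in\KB$, let $\Pi$ be a distribution on $\KB$, and suppose that $G(-B)<G(B)$. Let $r>0$ and $A\ge1$. Suppose that $\Pi(d(\mu,\mu_0)\le r)\ge e^{-r^2}$, and that some set $\mathcal M$ with $\Pi(\mathcal M^c)\le e^{-5r^2}$ is covered by at most $e^{Ar^2}$ balls of $d$-radius $Ar$. Then
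\[
\E_{\mu_0}\Pi_S\big(d(\mu,\mu_0)>Cr\big)\le C\,\frac{\log n}{r^2},
\]
where $C$ depends only on $A$ and $B$.
\end{theorem}

With $r^2=n\epsilon_n^2\gg\log n$, this gives the rate $\epsilon_n$ that the same conditions give when $Z$ is observed.

For continuous outcomes the minimax constant is preserved as well. Let $x_1,\ldots,x_n$ be i.i.d.\ from $P_x$. Let $\mathcal F$ be a class of bounded measurable functions that is compact in the uniform norm, whose members have $P_x$-mean zero and are distinct in $L_2(P_x)$. For squared $L_2(P_x)$ loss, let $\rho_n$ be the minimax risk over $\mathcal F$ when the features and $Z$ are observed. Let $\rho_n^R$ be the minimax risk when only the features and the ranks are observed. The ranks are available for every strictly increasing $G$.

\begin{theorem}\label{thm:minimax}
For each $\epsilon\in(0,1)$ there is a constant $C$ such that, for all large $n$,
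\[
\rho_n\le\rho_n^R\le(1+\epsilon)\rho_{\lfloor(1-\epsilon)n\rfloor}+C\,\frac{\log^2n}{n}.
\]
In particular, $\rho_n^R/\rho_n\to1$ if $\rho_n$ is regularly varying and $n\rho_n/\log^2n\to\infty$.
\end{theorem}

\section{Rank-based prediction}
Consider a new outcome $Y_{\rm new}=G(Z_{\rm new})$ with $Z_{\rm new}\sim N(f_0(x),1)$, where $f_0$ is the true regression function. Given $Y$, draw $f$ from the rank posterior, and then $Z'$ from $P_\mu$ conditioned on $S(Y)$. Write $\E_S$ for the expectation over these draws, and let
\[
\hat H_x(k)=\E_S\,\Phi(Z'_{(k)}-f(x)).
\]
Order statistics are counted with multiplicity, and those with indices $0$ and $n+1$ are $-\infty$ and $\infty$. The posterior prediction interval of Hoff and Basu (2026, Section 4.2) is $[Y_{(k_1)},Y_{(k_2)}]$, where $k_1<k_2$ are chosen from the data so that $\hat H_x(k_2)-\hat H_x(k_1)\ge1-\alpha$. Their frequentist coverage results concern a plug-in version, based on a $\sqrt n$-consistent estimate of $\beta$. The next theorem applies to the posterior interval itself and needs no rate. Let
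\[
e(x)=\E_S\min\{1,\,|(f(x)-\bar\mu)-(f_0(x)-\bar\mu_0)|\}
\]
be the posterior error at $x$, where a bar denotes the average over the design points.

\begin{theorem}\label{thm:pred}
Let the design, the prior, $f_0$ and $G$ depend on $n$, with $|f_0|\le B$. Suppose that $\E_{\mu_0}\Pi_S(d(\mu,\mu_0)>\epsilon\sqrt n)\to0$ for each $\epsilon>0$. Then there are random variables $\zeta_n\to0$ in probability such that, simultaneously for all $x$,
\[
\Pr\big(Y_{(k_1)}\le Y_{\rm new}\le Y_{(k_2)}\mid Y,x\big)\ge1-\alpha-2e(x)-\zeta_n .
\]
If $G$ is strictly increasing, this probability is within $2e(x)+\zeta_n$ of $\hat H_x(k_2)-\hat H_x(k_1)$.
\end{theorem}

Coverage conditional on both the feature and the training data therefore holds wherever the regression function is consistently estimated. Since $n^{-1}\sum_ie(x_i)\le\E_S\min\{1,d(\mu,\mu_0)/\sqrt n\}$, this includes all but a vanishing fraction of the design points.

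\section{Examples}

\subsection{Linear regression with many features}
Let all entries of $X$ lie in $[-1,1]$. If $\beta\sim N_p(0,b^2\Id/p)$ and $p/n$ tends to a positive limit, then by Theorem \ref{thm:risk}(a) the Bayes risk of $\hat\beta_S$ is $1+O(n^{-1}\log^3n)$ times the oracle's. This holds uniformly over designs and over $G$, although $\beta$ cannot be estimated consistently.

For a sparse model, draw a size $k\in\{1,\ldots,p\}$ with probability proportional to $(np)^{-k}$, then a support of that size uniformly, and then coefficients uniformly from the $\ell_1$ ball of radius $B$. Suppose that $\beta_0$ has $s$ nonzero elements and $\|\beta_0\|_1\le B$. Shrinking the ball toward $\beta_0$ by the factor $n^{-1/2}$ shows that $\Pi(d(\mu,\mu_0)\le2B)\ge(np)^{-2s}$. Sizes above $10s$ have prior probability at most $(np)^{-10s}$, and the remaining mean vectors are covered by $(3p\sqrt n)^{10s}$ balls of radius $B$. For large $n$, Theorem \ref{thm:rate} applies with $r^2=2s\log(np)$ and $A=5$. As $s\to\infty$ the rank posterior concentrates where $d(\mu,\mu_0)^2/n\le Cs\log(np)/n$, for every $G$ that is not constant on $[-B,B]$.

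\subsection{Nonparametric regression}
Let $x_i=(i-\frac12)/n$ and $f(x)=\sum_{j=1}^{n-1}\beta_j\sqrt2\cos(\pi jx)$. Let the $\beta_j$ be independent and uniform on $[-j^{-s-1/2},j^{-s-1/2}]$, with $s>1/2$. This prior is log-concave and is supported on $\KB$ for a fixed $B$. The basis vectors are orthogonal to each other and to $\one$, so even with $Z$ observed the Bayes risk is of order $\sum_j\min(1,nj^{-2s-1})\asymp n^{1/(2s+1)}$. By Theorem \ref{thm:risk}(b), the risk of $\hat\mu_S$ is $1+O(n^{-1/(2s+1)}\log^2n)$ times the oracle's for every $G$ that is not constant on $[-B,B]$.

For a uniform random design and a periodic Sobolev ball of mean-zero functions with integer smoothness $s\ge1$, $\rho_n$ is asymptotic to Pinsker's constant times $n^{-2s/(2s+1)}$ (Efromovich, 1996). By Theorem \ref{thm:minimax} the same constant is attained from the ranks alone.

\section{Discussion}
With a fixed number of coefficients, ignorance of $G$ generally inflates the asymptotic variance, and the ERL can at best match a semiparametric bound. Our results show that the total cost of this ignorance stays polylogarithmic however large the model becomes. In large models the ERL can therefore match an analyst who knows the transformation.

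There are several limitations. Our bounds do not determine asymptotic variances in fixed dimension, which is the setting of Hoff and Basu's conjecture. With ties, exact efficiency is shown on average over the prior, while the frequentist result gives only the rate. Theorem \ref{thm:minimax} establishes that a minimax rank-based estimator exists, but does not construct it. Finally, only Theorems \ref{thm:loss} and \ref{thm:risk}(a) give bounds for unbounded regression functions. Some restriction is needed in Theorem \ref{thm:gap}, since ranks say little about the distance between two widely separated groups.

\appendix
\section*{Proofs}
The proof of Theorem \ref{thm:gap} uses none of the other results and is given last. The constant $C$ may change from line to line. We use four standard facts.
\begin{itemize}
\item[(F1)] A product density restricted to a set that is closed under coordinatewise maxima and minima is \emph{associated}: square-integrable, coordinatewise non-decreasing functions have nonnegative covariance (Karlin and Rinott, 1980).
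\item[(F2)] Under a density $e^{-U}$ on an open convex set, with $U$ smooth and $\nabla^2U\succ0$, we have $\Var[g]\le\E[\nabla g^\top(\nabla^2U)^{-1}\nabla g]$ (Brascamp and Lieb, 1976).
\item[(F3)] If $\pi$ has density $e^{-U}$ on an affine subspace and $U-c\|\cdot\|^2/2$ is convex, then $W_2^2(\nu,\pi)\le2D(\nu\|\pi)/c$ for all $\nu$ (Bobkov and Ledoux, 2000; Otto and Villani, 2000).
\item[(F4)] For any event $E$, data processing gives $P(E)\le\{D(P\|P^*)+\log2\}/\log\{1/P^*(E)\}$.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:dec}]
Almost surely $Z$ has no ties. A rearrangement $y$ of $G(O^*)$ equals $Y^*$ exactly when it is non-decreasing along the ordering of $Z$, that is, when $Z\in S(y)$. Since $O^*$ is independent of $(\mu,Z)$, the first item follows. In particular, $\Pi_S$ is the exact posterior in the decoupled experiment. By the chain rule, the left side of the second item is the divergence between the distributions of $(\mu,Y)$ and $(\mu,Y^*)$. These are images of $(\mu,R,O)$ and $(\mu,R,O^*)$ under the same map, and the divergence between the latter is $\E_\Pi\Delta(P_\mu,Q)$.
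\end{proof}

The next lemma bounds $\Delta$. For a density $g$, let $Q_g$ be the distribution of the order statistics of a random sample from $g$, of the size given by the context.

\begin{lemma}\label{lem:main}
Let $1\le m\le n$, and let $X_1,\ldots,X_m$ be independent with densities $g_i(x)\propto h(x)e^{\theta_ix}$ from one of the following families:
\begin{itemize}
\item[(A)] $x\in\R$, $h=\phi$ and $|\theta_i|\le B$;
\item[(B)] $x\in(0,1)$, $h(x)=\exp\{-x^2/(2\log n)\}$ and $|\theta_i|\le5$.
\end{itemize}
Let $P$ be their joint distribution and $g=m^{-1}\sum_ig_i$. Then
\begin{enumerate}
\item $\Delta(P,Q_g)\le C\log n$;
\item there is a $Q^m$, not depending on $\theta_1,\ldots,\theta_m$, with $\Delta(P,Q^m)\le(1+o(1))\lambda_n$.
\end{enumerate}
The bounds are uniform in $m$ and the $\theta_i$. They depend on $B$ in case (A) and are absolute in case (B).
\end{lemma}

\begin{proof}
Let $O'\sim Q_g$ be independent of $X$. For each permutation $r$, Hoeffding's formula gives $m!\Pr(R=r)=\E\prod_i(g_i/g)(O'_{r_i})$. Put $X'_i=O'_{R_i}$. By Jensen's inequality,
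\begin{align}
\Delta(P,Q_g)&=\E\Big[\sum_i\log\frac{g_i}{g}(X_i)-\log\{m!\,P^R(R)\}\Big]\nonumber\\
&\le\sum_i\E\Big[\log\frac{g_i}{g}(X_i)-\log\frac{g_i}{g}(X'_i)\Big]=\sum_i\theta_i\,\E[X_i-X'_i].\label{eq:jensen}
\end{align}
The last step holds because $\sum_i\log(h/g)(X_i)$ and $\sum_i\log(h/g)(X'_i)$ both have mean $m\int g\log(h/g)$.

Let $F$ be the distribution function of $g$, let $q=F^{-1}$, and let $\psi(s)=-\log\{s(1-s)\}$. There is a constant $a$ such that
\begin{equation}\label{eq:quant}
|q'(s)|\le\frac{a}{s(1-s)},\qquad|q''(s)|\le a\psi''(s).
\end{equation}
To see this, note that $q'=1/g$ and $q''=-g'/g^3$, evaluated at $x=q(s)$, and that $2\psi''\ge\{s(1-s)\}^{-2}$. In case (B), $1/g$ and $g'$ are bounded. In case (A), $|g'(x)|\le(|x|+B)g(x)$, and the normal tail bound applied to each component gives $s(1-s)\le Cg(x)/(1+|x|)$. Each case gives \eqref{eq:quant}.

Now condition on $X_i$, and put $s=F(X_i)$ and $W=F(X'_i)$. The count $N=R_i-1$ is a sum of independent Bernoulli variables, with mean $\nu\in[ms-1,ms]$. Given $N$, $W$ has the beta$(N+1,m-N)$ distribution. Hence $|\E W-s|\le1/m$, and
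\[
\E[-\log W\mid N]=\sum_{k=N+1}^m\frac1k\le\log\frac m{N+1}+\frac1{N+1}.
\]
Moreover,
\[
\omega:=\E\frac1{N+1}=\int_0^1\E t^N\,dt\le\int_0^1e^{-\nu(1-t)}dt\le\min(1,1/\nu).
\]
By Jensen's inequality, $-\E\log(W/s)\le\log(ms\omega)+\omega$. This is at most $2$ for every $s$, and at most $2/\nu\le4/(ms)$ if $ms\ge2$. The same bounds hold with $(1-W,1-s)$ in place of $(W,s)$.

Suppose that $2/m\le s\le1-2/m$. The functions $a\psi\pm q$ are convex, so
\[
|q(W)-q(s)-q'(s)(W-s)|\le a\{\psi(W)-\psi(s)-\psi'(s)(W-s)\}.
\]
Taking expectations gives $|\E q(W)-q(s)|\le6a/\{ms(1-s)\}$. For the other values of $s$, use $|q(W)-q(s)|\le a|\mathrm{logit}\,W-\mathrm{logit}\,s|$ and $|\log t|\le2\log(1+t)-\log t$. With Jensen's inequality these give
\[
|\E q(W)-q(s)|\le a\Big\{4+2\log\Big(2+\frac1{ms}\Big)+2\log\Big(2+\frac1{m(1-s)}\Big)\Big\}.
\]
The average over $i$ of the distributions of $F(X_i)$ is uniform. Thus $\sum_i|\E[X_i-X'_i]|$ is at most $m$ times the integral of these bounds over $s$. The first range contributes at most $12a\log m$. The second has length at most $4/m$ and contributes at most $Ca$. With \eqref{eq:jensen}, this proves the first item.

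For the second item, let $\mathcal G$ be the set of all mixtures of densities in the family. There are a constant $A$ and real functionals $a_k$ on $\mathcal G$, with $|a_k|\le A^{k+1}/\sqrt{k!}$, such that
\begin{equation}\label{eq:coord}
D(g\|\tilde g)^{1/2}\le\Big\{\int\frac{(g-\tilde g)^2}{\tilde g}\Big\}^{1/2}\le\sum_{k\ge0}|a_k(g)-a_k(\tilde g)|.
\end{equation}
In case (B), expand $g=h\sum_kw_kx^k/k!$, where $|w_k|\le C5^k$. As $\tilde g$ is bounded below, we can take $a_k=Cw_k/k!$. In case (A), $g=\phi\sum_kw_k\He_k/k!$, where $\He_k$ is the $k$th Hermite polynomial and $w_k$ is the $k$th moment of the mixing distribution. We have $\tilde g\ge\phi e^{-B|x|-B^2/2}$, and Gaussian hypercontractivity gives $\int\He_k^4\phi\le9^k(k!)^2$. By the Cauchy--Schwarz inequality $\int(\phi\He_k)^2/\tilde g\le C3^kk!$, so we can take $a_k=C3^{k/2}w_k/\sqrt{k!}$.

Cut the range of $a_k$ into $\lceil(4A)^{k+1}\sqrt{n/k!}\,\rceil$ intervals of length at most $2^{-k-1}n^{-1/2}$. Choose one member of $\mathcal G$ from each nonempty product of intervals, and call the resulting set $\mathcal N$. By \eqref{eq:coord}, each $g$ has a $\tilde g\in\mathcal N$ with $D(g\|\tilde g)\le1/n$. Let $k_n=\log n/\log\log n$. For large $n$ there is a single interval for each $k>2k_n$. For $k\le2k_n$, Stirling's formula shows that the logarithm of the number of intervals is $\frac12(\log n-k\log k_n)_++O(k_n)$. Summing over $k$,
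\[
\log|\mathcal N|\le\frac{(\log n)^2}{4\log k_n}+O(k_n^2)=(1+o(1))\lambda_n .
\]
Let $Q^m$ be the average of $Q_{\tilde g}$ over $\mathcal N$. Since $\Delta(P,Q_{\tilde g})=\Delta(P,Q_g)+mD(g\|\tilde g)$, we obtain $\Delta(P,Q^m)\le C\log n+1+\log|\mathcal N|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loss}]
Put $\delta=(\log n)^{-1/2}$, and let $c_i=\lfloor Z_i/\delta\rfloor$ be the index of the cell of length $\delta$ that contains $Z_i$. Let $N$ be the vector of cell counts and $\nu=1+\max_i|c_i|$. At most $(n+1)^{2\nu}$ count vectors share a given $\nu$, so there is a distribution $Q_0$ with $Q_0(N)\ge2^{-\nu}(n+1)^{-2\nu}$. Define $Q$ as follows. Draw $N$ from $Q_0$. Then, independently in each cell with $m\ge1$ points, draw their rescaled positions from the equal mixture of $Q^m$, for family (B), and the distribution $Q_{\rm unif}$ of uniform order statistics.

Fix $\mu$. Given $c=(c_1,\ldots,c_n)$, the variables $Z_i/\delta-c_i$ are independent. Their densities are proportional to $h(x)e^{\theta_ix}$ on $(0,1)$, with $h$ as in (B) and
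\[
\theta_i=\delta(\mu_i-\delta c_i),\qquad|\theta_i|\le\delta|Z_i-\mu_i|+1 .
\]
Let $P_k$ be the conditional distribution of those in cell $k$. The pair $(N,R)$ is equivalent to $c$ together with the ranks within cells. Since $\Pr(N\mid R)\le1$, the chain rule gives
\[
\Delta(P_\mu,Q)\le\E\Big[-\log Q_0(N)+\sum_{k:N_k>0}\Big(\log2+\min\{\Delta(P_k,Q^{N_k}),\Delta(P_k,Q_{\rm unif})\}\Big)\Big].
\]
The sum has at most $2\nu$ terms. If all $|\theta_i|\le5$, each is at most $C\log^2n$ by Lemma \ref{lem:main}. Otherwise $\max_i|Z_i-\mu_i|>4\sqrt{\log n}$, an event of probability at most $2n^{-7}$. On that event we bound $\Delta(P_k,Q_{\rm unif})$ by the divergence of $P_k$ from the uniform distribution on the cube. These divergences total at most $\sum_i(1+|\theta_i|)$, which contributes $O(1)$ to the expectation by the Cauchy--Schwarz inequality.

Therefore $\Delta(P_\mu,Q)\le C\,\E[\nu]\log^2n$, where $\E[\nu]\le2+(\|\mu\|_\infty+\sqrt{2\log2n})/\delta$. Averaging over $\Pi$ and applying Lemma \ref{lem:dec} gives the result.
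\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Lemma \ref{lem:dec} and case (A) of Lemma \ref{lem:main} give $\Lambda(\Pi,G)\le(1+o(1))\lambda_n$ uniformly. As the rank posterior is a rule, it remains to prove the lower bound for arbitrary rules.

We first show that, for every $\Pi$ and $A$,
\begin{equation}\label{eq:ramsey}
\sup_G\E\,D(\Pi_G\|A(Y))\ge I(\mu;Z)-I(\mu;R)=I(\mu;Z\mid R).
\end{equation}
Let $\xi$ be a function of $\mu$ with $N$ possible values, and let $A(v\mid y)$ be the probability that $A(y)$ gives to $\xi=v$. By data processing, the expected divergence is at least $\E[-\log A(\xi\mid Y)]-H(\xi\mid Y)$, where $H$ denotes entropy.

Fix $\epsilon>0$. Color each set of $n$ positive integers by the array of integers $\lceil A(v\mid y)/\epsilon\rceil$, as $v$ varies and $y$ runs over the $n!$ orderings of the set. There are finitely many colors. By Ramsey's theorem there is an infinite set $\mathcal Y$ all of whose $n$-element subsets have the same color. Hence there is a function $a(v\mid r)\le1$, with $\sum_va(v\mid r)\le1+\epsilon N$, such that $A(v\mid y)\le a(v\mid r)$ whenever $y$ has distinct elements in $\mathcal Y$ and ranks $r$.

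Partition $\R$ into the dyadic intervals of length $2^{-k}$ in $[-k,k)$ and the two remaining half-lines. Let $G_k$ map these cells to distinct elements of $\mathcal Y$ in increasing order. The events that $Y=G_k(Z)$ has no ties increase to an event of probability one. By monotone convergence and Gibbs' inequality,
\[
\liminf_k\E[-\log A(\xi\mid Y)]\ge\E[-\log a(\xi\mid R)]\ge H(\xi\mid R)-\log(1+\epsilon N).
\]
Also $H(\xi\mid Y)\to H(\xi\mid Z)$ by martingale convergence. Letting $\epsilon\to0$, the left side of \eqref{eq:ramsey} is at least $I(\xi;Z)-I(\xi;R)\ge I(\xi;Z)-I(\mu;R)$. Taking the supremum over $\xi$ proves \eqref{eq:ramsey}.

Now let $K=\lfloor\log n/\log\log n\rfloor$, and let $t_1,\ldots,t_K$ be independent and uniform on $[-1/K,1/K]$. Given $t$, let the $\mu_i$ be i.i.d.\ on $[-B,B]$ with density $\{1+\sum_kt_kL_k(x/B)\}/(2B)$, where $L_k$ is the $k$th Legendre polynomial. The ranks are uniform and independent of $t$, so $I(\mu;Z\mid R)\ge I(t;Z\mid R)=I(t;Z)$.

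We have $\E[L_k(\mu_i/B)\mid t]=t_k/(2k+1)$, and the absolute values of the coefficients of $L_k$ sum to at most $3^k$. Also $\E[\He_j(Z_i)\mid\mu_i]=\mu_i^j$ and $\E[\He_j(Z_i)^2]\le j!(1+B)^{2j}$. Replace each power $\mu_i^j$ in $(2k+1)L_k(\mu_i/B)$ by $\He_j(Z_i)$ and average over $i$. This gives an unbiased estimate of $t_k$ with variance at most $C^kk!/n$. Since the normal distribution maximizes entropy for a given variance,
\begin{align*}
I(t;Z)&\ge\sum_{k=1}^K\Big\{\log\frac2K-\frac12\log\frac{2\pi eC^kk!}{n}\Big\}\\
&=\frac K2\log n-\frac{K^2}4\log K+O(K^2)=(1+o(1))\lambda_n.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
The oracle's estimate is a conditional expectation given $Y$. The difference of the risks is therefore the mean squared distance between the two posterior means, which is at most $\E W_2^2$.

(a) The log ERL is concave, so (F3) applies to the rank posterior of $\beta$ with $c=\tau^{-2}$. Both posteriors have the same conditional distribution of $\beta$ given $\mu$. Hence $\E W_2^2\le2\tau^2\Lambda(\Pi,G)$. Now apply Theorem \ref{thm:loss}, with $\E\|\mu\|_\infty\le b\sqrt{2\log2n}$. The bound on the ratio follows because the oracle's risk is at least the Bayes risk with $Z$ observed, which is
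\[
\mathrm{tr}\,(X^\top X+\Id/\tau^2)^{-1}\ge\frac{p^2}{\mathrm{tr}(X^\top X)+p/\tau^2}\ge\frac{\tau^2p^2}{nb^2+p}.
\]

(b) Let $t=\sup\{z:G(z)=G(-B)\}\in[-B,B]$, so that $G(z)<G(z')$ whenever $z<t<z'$. Each $Z_i$ falls on each side of $t$ with probability at least $2\eta:=\Phi(-2B)$. By Hoeffding's inequality,
\begin{equation}\label{eq:bal}
P_\mu(Y\text{ is not $\eta$-balanced})\le2e^{-2\eta^2n}\qquad\text{for all }\mu\in\KB .
\end{equation}
The prior distribution of $J\mu$ is log-concave, and $l$ depends only on $J\mu$. If $Y$ is balanced and $n\ge n_0$, then Theorem \ref{thm:gap}, (F3) and data processing give $W_2^2\le2D(\Pi_G\|\Pi_S)/c$. In all cases $W_2^2\le4B^2n$. The result follows from \eqref{eq:bal} and Theorem \ref{thm:sharp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Since $d\le2B\sqrt n$ on $\KB$, by enlarging $C$ we may assume that $3\le r^2\le4B^2n$ and $n\ge n_0$. Use the decoupled experiment with mean $\mu_0$ and $Q=Q_g$, where $g$ is the average of the $N(\mu_{0i},1)$ densities. By Lemmas \ref{lem:dec} and \ref{lem:main},
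\begin{equation}\label{eq:transfer}
D(P^Y\|P^{Y^*})\le C\log n .
\end{equation}
Let $s=\nabla l(\mu_0:y)$, which is orthogonal to $\one$, and let $T(\mu)=L(\mu:y)/L(\mu_0:y)$. At $y=Y^*$, Lemma \ref{lem:dec} gives $\E T(\mu)=1$ and $s=\E[Z-\mu_0\mid Y^*]$. By Jensen's inequality, $\E e^{v^\top s}\le e^{\|Jv\|^2/2}$ for all $v$.

Let $\mu^1,\mu^2,\ldots$ be the centers of the covering balls, and let $j(\mu)$ index the first ball containing $\mu$. At $y=Y^*$, each of the following fails with probability at most $e^{-r^2}$:
\begin{enumerate}
\item $\int T\,d\Pi\ge e^{-3r^2}$;
\item $\int_{\mathcal M^c}T\,d\Pi\le e^{-4r^2}$;
\item $s^\top(\mu^j-\mu_0)\le2Ar\,d(\mu^j,\mu_0)$ for all $j$;
\item $\int_{\mathcal M}\exp\{s^\top(\mu-\mu^{j(\mu)})\}\,d\Pi\le e^{2A^2r^2}$.
\end{enumerate}
For the first, let $v$ be the prior mean of $\mu-\mu_0$ given $d(\mu,\mu_0)\le r$. The bound $\Id-V\preceq J$ and Jensen's inequality give $\int T\,d\Pi\ge\exp(s^\top v-3r^2/2)$, and $\Pr(s^\top v<-3r^2/2)\le e^{-9r^2/8}$. The third follows from a union bound, and the other two from Markov's inequality.

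By (F4), \eqref{eq:transfer} and \eqref{eq:bal}, with probability at least $1-C\log n/r^2$ all four statements hold at $y=Y$ and $Y$ is balanced. On this event let $\mu\in\mathcal M$ have $d=d(\mu,\mu_0)>Cr$. For $C$ large enough, Theorem \ref{thm:gap} gives
\begin{align*}
\log T(\mu)&\le s^\top(\mu-\mu^{j(\mu)})+2Ar(d+Ar)-cd^2/2\\
&\le s^\top(\mu-\mu^{j(\mu)})-(2A^2+4)r^2 .
\end{align*}
Hence $\int_{d>Cr}T\,d\Pi\le2e^{-4r^2}$, and the posterior probability is at most $2e^{-r^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
The first inequality is clear. Let $B$ bound the members of $\mathcal F$. The model is dominated, and estimates may be restricted to the compact closed convex hull of $\mathcal F$ in $L_2(P_x)$, where the loss is continuous and convex. By the minimax theorem (Le Cam, 1986, Chapter 2), $\rho_n^R$ is the supremum of the Bayes risks over finitely supported priors. Fix such a prior. No constant below depends on it.

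Let $\mathcal D$ consist of the features and relative ranks of the first $n_1=\lfloor(1-\epsilon)n\rfloor$ observations, and let $O$ be their latent order statistics. From the other observations form $m=\lfloor\epsilon n/2\rfloor$ disjoint pairs. Let $W_j$ record the two features of pair $j$ and which of its outcomes is larger. Given $f$, the $W_j$ are independent of $(\mathcal D,O)$. Applying Theorem \ref{thm:sharp} conditionally on the design,
\[
\sum_{j=1}^mI(W_j;O\mid\mathcal D,W_1,\ldots,W_{j-1})\le I(f;O\mid\mathcal D)\le C\log^2n .
\]
Choose a $j$ whose term is at most $C\log^2n/n$; this use of the chain rule follows Montanari (2008). Put $\mathcal A_1=(\mathcal D,W_1,\ldots,W_{j-1})$ and $\mathcal A_2=(\mathcal A_1,O)$, with Bayes risks $b_1\ge b_2$. The Bayes risk from all features and ranks is at most $b_1$, and $b_2\le\rho_{n_1}$.

Let $x',x''$ be the features of pair $j$, and $U=f(x')-f(x'')$. Given $f$ and these features, the first outcome is the larger with probability $\Psi(U)$, where $\Psi(u)=\Phi(u/\sqrt2)$. For $k=1,2$, let $\E_k$ denote expectation given $(\mathcal A_k,x',x'')$, and let $v_k$ be the corresponding variance of $U$. By Pinsker's inequality,
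\[
\E\{\E_2\Psi(U)-\E_1\Psi(U)\}^2\le C\log^2n/n.
\]
By Taylor's theorem $|\E_k\Psi(U)-\Psi(\E_kU)|\le v_k$, and $\Psi'$ is bounded below on $[-2B,2B]$. Since members of $\mathcal F$ have mean zero, $\E v_k=2b_k$ and
\begin{equation}\label{eq:pin}
b_1-b_2=\tfrac12\E(\E_2U-\E_1U)^2\le C\log^2n/n+C_B(\E v_1^2+\E v_2^2).
\end{equation}

The map from $f$ to the function $\Psi(f(x')-f(x''))$ in $L_2(P_x\otimes P_x)$ is continuous and injective on the compact set $\mathcal F$. Its inverse is therefore uniformly continuous. Fix $\delta>0$, and let $\tilde f$ be the least squares fit, over a sufficiently fine finite net of $\mathcal F$, to the comparisons in $\lfloor n_1/2\rfloor$ disjoint pairs from $\mathcal D$. By Hoeffding's inequality, $\Pr(\|\tilde f-f\|_\infty>\delta)\le C/n$ uniformly over $\mathcal F$. Now $v_k\le4B^2$, and
\[
v_k\le4\delta^2+16B^2\Pr(\|\tilde f-f\|_\infty>\delta\mid\mathcal A_k).
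\]
Thus $\E v_k^2\le8\delta^2b_1+C/n$. For small enough $\delta$, \eqref{eq:pin} gives $b_1\le(1+\epsilon)b_2+C\log^2n/n$, as required. The last claim of the theorem follows on letting $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pred}]
Let $g$ be as in \eqref{eq:transfer}, a bound that holds for every $G$, and let $F$ be its distribution function. For $z\in\R^n$, let $\delta(z)$ be the uniform distance between $F$ and the empirical distribution function of $z$. Hoeffding's inequality at finitely many quantiles of $F$ shows that $P_{\mu_0}(\delta(Z)>\epsilon)$ is exponentially small in $n$.

Given $Y$, let $Z''$ have the distribution $P_{\mu_0}$ conditioned on $S(Y)$. With $Y^*$ in place of $Y$, its marginal distribution would be $P_{\mu_0}$, by Lemma \ref{lem:dec}. So (F4) and \eqref{eq:transfer} give $\delta(Z'')\to0$ in probability.

Put $a=\bar\mu-\bar\mu_0$ and $\tilde Z=Z'-a\one$. Given $Y$ and $\mu$, the vector $\tilde Z$ has the distribution $P_{\mu-a\one}$ conditioned on $S(Y)$. These conditional distributions form an exponential family with variance at most $\Id$, so the divergence from the distribution of $Z''$ is at most $d(\mu,\mu_0)^2/2$. By (F3), the two vectors can be coupled so that $\E[\|\tilde Z-Z''\|^2\mid Y,\mu]\le d(\mu,\mu_0)^2$. As $F$ is 1-Lipschitz,
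\[
\delta(\tilde Z)\le\delta(Z'')+\epsilon+\|\tilde Z-Z''\|^2/(n\epsilon^2)
\]
for each $\epsilon>0$. Hence $\omega=\delta(\tilde Z)+\delta(Z)\to0$ in probability, and $|F(\tilde Z_{(k)})-F(Z_{(k)})|\le\omega$ for all $k$.

By convexity, $\int\phi(z-f_0(x))^2/g(z)\,dz\le e^{4B^2}$. The Cauchy--Schwarz inequality then gives
\[
|\Phi(\tilde Z_{(k)}-f_0(x))-\Phi(Z_{(k)}-f_0(x))|\le e^{2B^2}\sqrt\omega .
\]
Let $\zeta_n=2\E[\min(1,e^{2B^2}\sqrt\omega)\mid Z]$. It follows that
\[
\max_k|\hat H_x(k)-\Phi(Z_{(k)}-f_0(x))|\le e(x)+\zeta_n/2 .
\]
Finally, $Z_{(k_1)}\le Z_{\rm new}\le Z_{(k_2)}$ implies that the interval covers $Y_{\rm new}$, and is equivalent to coverage if $G$ is strictly increasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Unless marked otherwise, moments are under $P_\mu$ conditioned on $S=S(y)$. The set $S$ is closed under coordinatewise maxima and minima, so $V_{ij}\ge0$ by (F1). It is also invariant under translation along $\one$. Differentiating $\E_{\mu+t\one}\,g(Z)=\E_\mu\,g(Z+t\one)$ gives, for Lipschitz $g$,
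\begin{equation}\label{eq:shift}
\sum_i\Cov[Z_i,g(Z)]=\frac d{dt}\E\,g(Z+t\one)\Big|_{t=0}.
\end{equation}
In particular $V\one=\one$, so $V$ is doubly stochastic and
\[
\mathcal E(v):=v^\top(\Id-V)v=\frac12\sum_{i,j}V_{ij}(v_i-v_j)^2 .
\]
Since $V\succeq0$, we have $0\le\mathcal E(v)=\mathcal E(Jv)\le\|Jv\|^2$.

For the lower bound, put $A=2(B^2+2)$ and $K=2\sqrt A+4$, and let $\mathcal C=\{j:|\E Z_j|\le K\}$. The first step reduces the problem to the coordinates in $\mathcal C$. The other two bound their covariances from below.

\medskip\noindent\emph{Step 1: coordinates outside $\mathcal C$.}
We apply (F2) after a change of variables, a technique developed by Kolesnikov and Milman (2016). Write $z_i=\sqrt A\tan(\sqrt A\,\xi_i)$, so that $dz_i/d\xi_i=w(z_i)$ with $w(z)=A+z^2$. The same increasing map is applied to every coordinate, so $S$ remains convex in the variables $\xi$. There the density is proportional to $\exp\{-\sum_iU_i(\xi_i)\}$, where $U_i=(z_i-\mu_i)^2/2-\log w(z_i)$. Differentiating twice in $\xi_i$,
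\[
U_i''=w\{w+(z_i-\mu_i)w'-w''\}\ge w\,(A/2+2z_i^2).
\]
Thus (F2) gives
\[
v^\top Vv\le\sum_iv_i^2\,\E\frac{A+Z_i^2}{A/2+2Z_i^2}.
\]
The ratio is always at most $2$, and is at most $0.6$ when $|Z_i|\ge2\sqrt A$. Since $V_{ii}\le1$, Chebyshev's inequality gives $\Pr(|Z_i|<2\sqrt A)\le1/16$ for $i\notin\mathcal C$. For these $i$ the expectation is at most $3/4$. Therefore
\begin{equation}\label{eq:tail}
\|v\|^2\le4\mathcal E(v)+5\sum_{j\in\mathcal C}v_j^2 .
\end{equation}

\medskip\noindent\emph{Step 2: the effect of a lower barrier.}
Split the indices into a lower group $N_-$ and an upper group $N_+$, each of size at least $\eta n$, with $y_i<y_j$ for $i\in N_-$ and $j\in N_+$. Let $S_t\subset\R^{N_+}$ be the set of vectors that satisfy the order constraints within $N_+$ and have all elements above $t$. Let $\sigma(t)$ be its probability under independent $N(\mu_i,1)$ coordinates. Let $\E_t$ denote expectation conditional on $S_t$, a distribution that is associated by (F1). Put $b_j(t)=\E_tZ_j$.

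Let $a$ be a smooth function that is bounded, along with its derivative, on $[t,\infty)$. The vector field $(a(z_i))_{i\in N_+}$ is tangent to every face $\{z_i=z_k\}$ of $S_t$, and has inward normal component $a(t)$ on every face $\{z_i=t\}$. For affine $g$, the divergence theorem therefore gives
\begin{equation}\label{eq:div}
\frac{a(t)}{\sigma(t)}\frac d{dt}\{\sigma(t)\E_tg\}=\sum_{i\in N_+}\E_t\big[a(Z_i)\partial_ig+g\,\{a'(Z_i)-(Z_i-\mu_i)a(Z_i)\}\big].
\end{equation}
Taking $g=z_j-b_j(t_0)$ and evaluating at $t=t_0$, we find that for every $t$,
\begin{equation}\label{eq:resp}
a(t)b_j'(t)=\E_ta(Z_j)+\sum_{i\in N_+}\Cov_t[Z_j,\,a'(Z_i)-(Z_i-\mu_i)a(Z_i)].
\end{equation}
With $a=1$, association gives $b_j'\le1$. Next take $a$ to be the shifted Mills ratio
\[
u(z)=\frac{1-\Phi(z-B)}{\phi(z-B)}=\int_0^\infty e^{-(z-B)s-s^2/2}\,ds .
\]
It is positive, decreasing and convex, and $u'=(z-B)u-1$. Hence
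\[
u'(z)-(z-\mu_i)u(z)=-1-(B-\mu_i)u(z)
\]
is non-decreasing and at most $-1$. The covariances in \eqref{eq:resp} are then nonnegative. Using Jensen's inequality in \eqref{eq:resp}, and $g=1$ in \eqref{eq:div}, we obtain
\begin{equation}\label{eq:two}
\frac{u(b_j(t))}{u(t)}\le b_j'(t)\le1,\qquad-\frac{\sigma'(t)}{\sigma(t)}\ge\frac{\eta n}{u(t)} .
\end{equation}

\medskip\noindent\emph{Step 3: coordinates in $\mathcal C$.}
Let $T_-=\max_{i\in N_-}Z_i$ and $T_+=\min_{i\in N_+}Z_i$. By association, their distributions are stochastically increasing in $\mu$. At $\mu=\pm B\one$, each is distributed as $\pm B$ plus an order statistic $\epsilon_{(k)}$ of $n$ standard normal variables, with $\min(k,n+1-k)\ge\eta n$. Since $\eta n\,\epsilon_{(k)}^2\le\sum_i\epsilon_i^2$, it follows that $\E|T_\pm|\le K_0:=2B+\eta^{-1/2}$.

Let $\kappa(t)$ be the point of $[-2K_0,2K_0]$ nearest to $t$, and put $\pi_i^\pm=\Cov[Z_i,\kappa(T_\pm)]\ge0$. By \eqref{eq:shift} and Markov's inequality,
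\[
\sum_i\pi_i^\pm=\Pr(|T_\pm|<2K_0)\ge1/2 .
\]
Given the lower group $Z_-$, the upper group has the distribution of Step 2 with $t=T_-$. The conditional hazard rate of $T_+$ at $t>T_-$ is thus $-\sigma'(t)/\sigma(t)$. By \eqref{eq:two}, this is at least $\theta n$ when $t\ge-2K_0$, where $\theta=\eta/u(-2K_0)$. So $\kappa(T_+)-\kappa(T_-)$ is nonnegative and stochastically smaller than an exponential variable with rate $\theta n$. Because $V\preceq\Id$, we have $\sum_i\Cov[Z_i,g]^2\le\Var[g]$ for any $g$. Therefore
\[
\sum_i|\pi_i^+-\pi_i^-|\le\sqrt n\,\frac{\sqrt2}{\theta n}\le\frac14
\]
for $n\ge n_0=32/\theta^2$. The weights $\pi_i=\min(\pi_i^-,\pi_i^+)$ then have sum at least $1/4$.

Let $j\in\mathcal C\cap N_+$. We have $\E[Z_j\mid Z_-]=b_j(T_-)$, and $b_j$ is increasing and 1-Lipschitz. For $|t|\le2K_0$ it follows that $b_j(t)\le\E Z_j+\E|t-T_-|\le K+3K_0$. By \eqref{eq:two}, $b_j'(t)\ge\gamma:=u(K+3K_0)/u(-2K_0)$ for such $t$, so $b_j-\gamma\kappa$ is non-decreasing on $\R$. By association, for every $i$,
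\[
V_{ij}=\E\,\Cov[Z_i,Z_j\mid Z_-]+\Cov[Z_i,b_j(T_-)]\ge\gamma\pi_i^- .
\]
Replacing $Z$ by $-Z$ gives $V_{ij}\ge\gamma\pi_i^+$ for $j\in\mathcal C\cap N_-$. Thus $V_{ij}\ge\gamma\pi_i$ for all $i$ and all $j\in\mathcal C$.

Given $v$, add a constant so that $\sum_i\pi_iv_i=0$. This changes neither $\mathcal E(v)$ nor $Jv$. Then
\[
\mathcal E(v)\ge\frac\gamma2\sum_{j\in\mathcal C}\sum_i\pi_i(v_i-v_j)^2\ge\frac\gamma8\sum_{j\in\mathcal C}v_j^2 .
\]
With \eqref{eq:tail}, this gives $\|Jv\|^2\le\|v\|^2\le(4+40/\gamma)\mathcal E(v)$. The constants $\gamma$ and $n_0$ depend only on $B$ and $\eta$, which completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{br} Bickel, P. J. and Ritov, Y. (1997). Local asymptotic normality of ranks and covariates in transformation models. In \emph{Festschrift for Lucien Le Cam}. Springer.
\bibitem{bl} Bobkov, S. G. and Ledoux, M. (2000). From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.} 10.
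\bibitem{brl} Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22.
\bibitem{ef} Efromovich, S. (1996). On nonparametric regression for IID observations in a general setting. \emph{Ann. Statist.} 24.
\bibitem{fg} Feldman, J. and Gu, Y. (2026). Identifiable Bayesian deep generative copulas with unknown layer widths for data with arbitrary marginal distributions. arXiv:2605.27523.
\bibitem{ggv} Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28.
\bibitem{gv} Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} 29.
\bibitem{hox} Hajek, B., Oh, S. and Xu, J. (2014). Minimax-optimal inference from partial rankings. arXiv:1406.5638.
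\bibitem{hn} Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
\bibitem{h} Hoff, P. D. (2007). Extending the rank likelihood for semiparametric copula estimation. \emph{Ann. Appl. Statist.} 1.
\bibitem{hb} Hoff, P. and Basu, S. (2026). Extended rank regression for all ordinal data. arXiv:2607.25006.
\bibitem{kr} Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities, I. \emph{J. Multivariate Anal.} 10.
\bibitem{km} Kolesnikov, A. V. and Milman, E. (2016). Riemannian metrics on convex sets with applications to Poincar\'e and log-Sobolev inequalities. \emph{Calc. Var. Partial Differential Equations} 55.
\bibitem{kw} Kowal, D. R. and Wu, B. (2025). Monte Carlo inference for semiparametric Bayesian regression. \emph{J. Amer. Statist. Assoc.}; arXiv:2306.05498.
\bibitem{lc} Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.
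\bibitem{li} Li, C., Tian, Y., Zeng, D. and Shepherd, B. E. (2023). Asymptotic properties for cumulative probability models for continuous outcomes. \emph{Mathematics} 11; arXiv:2206.14426.
\bibitem{lh} Liang, Y. and Han, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.
\bibitem{mo} Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{European Trans. Telecommun.} 19.
\bibitem{msm} Moran, S., Snir, M. and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. \emph{J. ACM} 32.
\bibitem{mu} Murray, J. S., Dunson, D. B., Carin, L. and Lucas, J. E. (2013). Bayesian Gaussian copula factor models for mixed data. \emph{J. Amer. Statist. Assoc.} 108.
\bibitem{na} Nazari, S. and Arashi, M. (2026). Semiparametric Bayesian structure learning of nonparanormal directed acyclic graphs with local--global shrinkage. arXiv:2609.13007.
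\bibitem{ov} Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173.
\bibitem{p82} Pettitt, A. N. (1982). Inference for the linear model using a likelihood based on ranks. \emph{J. Roy. Statist. Soc. B} 44.
\bibitem{p84} Pettitt, A. N. (1984). Tied, grouped continuous and ordered categorical data: a comparison of two models. \emph{Biometrika} 71.
\bibitem{wy} Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48.
\end{thebibliography}

\end{document}
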